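# A sharp conditioning threshold for computing the GSVD of a pair of operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized singular value decomposition (GSVD) of $\{A,L\}$ is the singular value expansion of an operator on the Hilbert space induced by $A^\top A+L^\top L$. This description defines generalized singular values for any two bounded operators on $\ell^2$. We determine when they can be computed from the matrix entries in exact arithmetic. Call a pair sparse if its stacked matrix is given in block bidiagonal form, and let $\kappa_n$ be the condition number of the first $n$ block columns. If $\limsup\kappa_n/n<2/j_{0,1}=0.8316\ldots$, where $j_{0,1}$ is the first positive zero of the Bessel function $J_0$, then a rectangular discretization converges to the whole set of generalized singular values, with no spurious values. The constant is sharp. Once equality is allowed, no algorithm converges on the whole class, even for bidiagonal $A$ and diagonal $L$, and exactly two nested limits are needed. This critical class contains the spectral problem of every bounded symmetric matrix, up to an affine change and the values $0$ and $\infty$. Without sparsity, exactly two limits are needed for pairs with closed range and exactly three in general, even for Hilbert–Schmidt pairs.

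## 1. Introduction

The GSVD of Van Loan [17] and Paige and Saunders [14] diagonalizes two matrices with the same number of columns. Large pairs usually arise by discretizing two operators, and the quantities of interest then belong to the operators. One would like to know whether the computed values approach them as the discretization grows, and if not, whether another method would do so.

Li [11] showed that the GSVD of any matrix pair, regular or not, consists of the singular value expansions of $\mathcal A:x\mapsto Ax$ and $\mathcal L:x\mapsto Lx$ in the inner product of $M=A^\top A+L^\top L$. The construction has an infinite-dimensional counterpart, which goes back to Pusz and Woronowicz [15]. Let $A,L$ be bounded operators on real $\ell^2$, not both zero, and put

$$C=\begin{pmatrix}A\\ L\end{pmatrix},\qquad W=\overline{\mathcal R(C)},\qquad E=\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

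Here $\mathcal R$ and $\mathcal N$ denote range and null space. Let $P$ be the orthogonal projection onto $W$. The map $C$ identifies the completion of $\ell^2/\mathcal N(C)$ in the $M$-norm with $W$, and it identifies $\mathcal A^*\mathcal A$ with

$$T=PE|_W,\qquad 0\le T\le I .$$

We write $\Sigma=\Sigma(A,L)$ for the spectrum of $T$. For matrices, $\Sigma$ is the set of squared cosines $c_i^2$ in the GSVD. In general, the generalized singular values are the numbers $(t/(1-t))^{1/2}\in[0,\infty]$ with $t\in\Sigma$.

This characterization suggests that the GSVD should be computable by SVD methods. The difficulty is that applying $\mathcal A^*$ means applying $P$, which is a least squares problem. The generalized Golub–Kahan process [11] and joint bidiagonalization [18] solve it by an inner iteration such as LSQR [13]. The error bounds for inexact inner solves in [12] grow with the condition number of $C$, so they give nothing when $\mathcal R(C)$ is not closed.

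For operator pairs, Gockenbach [8] constructed a generalized singular value expansion when $A$ is compact, $L$ is closed and $M$ is coercive. Gockenbach and Roberts [9] studied its discretization. For a single operator, the Solvability Complexity Index [1] counts the nested limits that a computation needs. The spectrum of a bounded self-adjoint operator needs two limits in general, and one if its sparsity pattern is known [1, 5]. These results do not settle the question for $\Sigma$. The operator $T$ is not given, it is usually dense even when $C$ is banded, and if $M$ is not coercive then $A^\top A-tM$ fails to be invertible for every $t$.

In this paper we determine the number of limits needed for $\Sigma$. We call a pair **sparse** if it comes with partitions of the columns of $C$ into finite sets $\mathcal J_1,\mathcal J_2,\dots$ and of the rows into finite sets $\mathcal I_1,\mathcal I_2,\dots$, called *levels*, such that

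$$C(\mathcal I_i,\mathcal J_j)=0\quad\text{unless } i\in\{j,j+1\}.$$

Every matrix with finitely many nonzeros in each row and column admits such levels. Let $C_n$ consist of the first $n$ column levels, and let $\sigma_n$ be its smallest positive singular value. Define

$$\kappa_n=\frac{\|C_n\|}{\sigma_n},\qquad \alpha(C)=\limsup_{n\to\infty}\frac{\kappa_n}{n},\qquad \alpha_*=\frac{2}{j_{0,1}}=0.8316\ldots$$

Algorithms read finitely many entries and use exact arithmetic. Convergence of sets is in the Hausdorff metric. Section 2 gives the precise model.

**Theorem 1.1.**

**(a)** One sequence of algorithms converges to $\Sigma$ for all sparse pairs with $\alpha(C)<\alpha_*$ and all sparse pairs with $\mathcal R(C)$ closed.

**(b)** For each $a\in[\alpha_*,\infty]$, the class of sparse pairs with $\alpha(C)\le a$ needs exactly two limits. One limit is insufficient even if $A$ is bidiagonal, $L$ is diagonal, $\alpha(C)\le\alpha_*$, and only the largest finite generalized singular value is wanted.

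**(c)** For every symmetric operator $H$ on $\ell^2$ with spectrum in $(0,1)$, there is a sparse pair with $\alpha(C)\le\alpha_*$ whose $T$ is unitarily equivalent to the direct sum of $H$ and an orthogonal projection. The levels do not depend on $H$, and each entry of the pair is computed from finitely many entries of $H$.

**(d)** If no levels are supplied, the class of pairs with $\mathcal R(C)$ closed needs exactly two limits, and the class of all pairs needs exactly three. Three are needed even for Hilbert–Schmidt pairs with $\mathcal N(A)\cap\mathcal N(L)=\{0\}$.

Thus the inner and outer approximations can be merged into one convergent process below $\alpha_*$. At $\alpha_*$, sparsity gives no advantage over a dense symmetric matrix. Part (d) contrasts with the SVD of one compact operator, for which finite sections converge.

Several ingredients have precedents. Residual functions were used to avoid spectral pollution by Davies and Plum [6], and the local minimization in Lemma 2.2 follows Colbrook, Roman and Hansen [5]. Refining one space much faster than another is known to help in approximating inf-sup constants [2]; see also [7]. Lower bounds through Baire classes appear in [4]. The number $j_{0,1}$ also occurs in a theorem of Carron, Chen and Xiong [3]: a complete manifold is hyperbolic if the Dirichlet eigenvalues of its balls satisfy $\liminf r^2\lambda_1(B_r)>j_{0,1}^2$. Our main estimate, Theorem 3.1, is a quantitative analogue for arbitrary block bidiagonal matrices. These have no diffusion structure, and we use Krylov vectors as test functions.

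Section 2 fixes the computational model and collects basic tools. Section 3 proves (a), Section 4 proves (b) and (c), and Section 5 proves (d). Section 6 gives two examples, and Section 7 concludes.

## 2. Residual functions and towers of algorithms

An *algorithm* on a class of pairs reads finitely many entries, chosen adaptively. For sparse pairs it may also read finitely many levels. It returns a nonempty compact subset of $[0,1]$ that depends only on what it has read. A *tower of height $k$* is a family of algorithms such that

$$\Sigma=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}$$

for every pair in the class, with all the limits existing. The class *needs exactly $k$ limits* if $k\ge1$ is the least possible height. These are the general towers of [1]. Our lower bounds allow arbitrary operations on the data read. Our upper bounds use only standard factorizations of finite matrices and comparisons.

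If no levels are supplied, $C_n$ denotes the first $n$ columns. Let $P_n$ be the orthogonal projection onto $W_n=\mathcal R(C_n)$, and put $P_\infty=P$. For $n\le N\le\infty$ and $t\in[0,1]$, define

$$\rho_{n,N}(t)=\min_{w\in W_n,\ \|w\|=1}\|P_N(E-t)w\|,\qquad \varepsilon_{n,N}=\|(P-P_N)EP_n\|.$$

For the finitely many $n$ with $W_n=\{0\}$, set $\rho_{n,N}=0$. We ignore these indices below. Write $\delta(t)=\operatorname{dist}(t,\Sigma)$.

**Lemma 2.1.** We have $0\le\rho_{n,\infty}-\rho_{n,N}\le\varepsilon_{n,N}$, and $\varepsilon_{n,N}\to0$ as $N\to\infty$ for fixed $n$. Moreover, $\rho_{n,\infty}$ decreases to $\delta$ uniformly on $[0,1]$.

**Proof.** For $w\in W_n$,

$$(T-t)w=P_N(E-t)w+(P-P_N)Ew, \tag{2.1}$$

and the two terms are orthogonal. This gives the inequalities. Since $P_N\to P$ strongly and $P_n$ has finite rank, $\varepsilon_{n,N}\to0$.

The spaces $W_n$ increase and have dense union in $W$. As $T$ is self-adjoint, $\delta(t)=\inf_{\|w\|=1}\|(T-t)w\|$, so $\rho_{n,\infty}(t)$ decreases to $\delta(t)$. All these functions are 1-Lipschitz, so the convergence is uniform. ∎

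Next we recover a set from an approximate distance function. Let $\mathcal G_n=\{0,1/n,\dots,1\}$ and $r:\mathcal G_n\to[0,\infty)$. For $t\in\mathcal G_n$, let $z(t)$ be the smallest minimizer of $r$ on $\mathcal G_n\cap[t-r(t),t+r(t)]$. Put

$$\Phi_n(r)=\{z(t):t\in\mathcal G_n\}.$$

**Lemma 2.2.** Suppose $|r-\delta|\le\epsilon$ on $\mathcal G_n$. Then $r\le2\epsilon+1/n$ on $\Phi_n(r)$, and the Hausdorff distance between $\Phi_n(r)$ and $\Sigma$ is at most $3\epsilon+2/n$.

**Proof.** Let $\lambda\in\Sigma$ be nearest to $t\in\mathcal G_n$. Since $r(t)\ge|t-\lambda|-\epsilon$, the search interval contains a grid point within $\epsilon+1/n$ of $\lambda$. Hence $r(z(t))\le2\epsilon+1/n$ and $\delta(z(t))\le3\epsilon+1/n$.

Conversely, each $\lambda\in\Sigma$ is within $1/n$ of a grid point $t$, and then $|z(t)-t|\le r(t)\le\epsilon+1/n$. ∎

**Lemma 2.3.** Let $k\le3$. Suppose that numbers $r_{n_k,\dots,n_1}(t)\ge0$, for $t\in\mathcal G_{n_k}$, are each computed from finitely many entries. Suppose their iterated limits over $n_1,\dots,n_{k-1}$ exist and equal $r_{n_k}(t)$, where $\max_{\mathcal G_n}|r_n-\delta|\to0$. Then there is a tower of height $k$.

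**Proof.** For $k=1$, apply $\Phi_n$. For larger $k$ we must ensure that the inner limits survive this discontinuous map.

Given a sequence $(a_j)$ and $h>0$, round $a_1$ to a nearest multiple of $h$. Keep the rounded value while it is within $h$ of the current term, and otherwise round the current term afresh. Between two roundings the sequence moves by more than $h/2$. So if $a_j\to a$, the rounded sequence is eventually constant and ends within $h$ of $a$.

For $k=2$, round the sequence in $n_1$ with $h=1/n_2$ and apply $\Phi_{n_2}$. For $k=3$, first round in $n_1$ with $h=1/n_2$. Then round the resulting values as a sequence in $n_2$ with $h=1/n_3$, and apply $\Phi_{n_3}$.

Each inner limit now involves finitely many eventually constant sequences, so it exists. After the inner limits, the input to $\Phi_n$ is within $1/n$ of $r_n$. Lemma 2.2 gives the last limit. ∎

The lower bounds rest on the following observation. As usual, $\mathbf\Pi^0_2=G_\delta$ and $\mathbf\Pi^0_3=F_{\sigma\delta}$.

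**Lemma 2.4.** Suppose a class contains pairs $C_\omega$, $\omega\in\{0,1\}^{\mathbb N}$, such that each entry depends on finitely many bits and the levels, if any, are fixed. If the class has a tower of height $k$, then $\{\omega:t\in\Sigma(C_\omega)\}$ is $\mathbf\Pi^0_{k+1}$ for every $t$.

**Proof.** The output of each algorithm is locally constant in $\omega$. Hence $\omega\mapsto\operatorname{dist}(t,\Sigma(C_\omega))$ is a $k$-fold pointwise limit of continuous functions. Under such a function, preimages of closed sets are $\mathbf\Pi^0_{k+1}$ [10, Theorem 24.3]. ∎

We use two standard sets. The set $\mathrm{Fin}$ of sequences with finitely many ones is countable and dense, so it is not $G_\delta$. The set

$$\mathcal S=\{\omega\in\{0,1\}^{\mathbb N^3}:\ \exists k\ \forall j\ \exists m\ \ \omega_{kjm}=1\}$$

is not $\mathbf\Pi^0_3$. Indeed, every $G_{\delta\sigma}$ subset of Cantor space is a continuous preimage of $\mathcal S$, and the Borel hierarchy is strict [10, Theorem 22.4].

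## 3. Computing the GSVD below the threshold

### 3.1. Uniform convergence of the inner iteration

When $\mathcal R(C)$ is not closed, LSQR can converge arbitrarily slowly. The next result shows that slow growth of the condition numbers forces a uniform rate for finitely supported data.

**Theorem 3.1.** For each $0<\alpha<\alpha_*$ there are $\eta\in(0,1]$ and $K$, depending only on $\alpha$, with the following property. Suppose a sparse pair satisfies

$$\|C\|/\sigma_k\le\alpha k\qquad\text{for all }k\ge n. \tag{3.1}$$

Let $y$ be a unit vector supported in the first $n$ row levels. Then the $m$-th LSQR iterate $x_m$ for $\min\|Cx-y\|$, started at zero, satisfies

$$\|Cx_m-Py\|\le K(n/m)^{\eta/2},\qquad m\ge1. \tag{3.2}$$

The constant $j_{0,1}$ enters through the following lemma.

**Lemma 3.2.** Let $\beta>j_{0,1}$. There are $\eta\in(0,1]$ and a real even Schwartz function $f$, with Fourier transform supported in $[-1,1]$, such that

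$$g(v)=\int_0^v(\beta^2-u^2)f(u)^2u^{1+\eta}\,du$$

satisfies $g(\infty)>0$ and $0\le g(v)\le Kv^\eta$ for all $v\ge0$ and some $K$.

**Proof.** The first Dirichlet eigenvalue of the unit disc is $j_{0,1}^2$, and its eigenfunction is radial. Hence there is a real, radial, smooth $\psi$, compactly supported in the disc, with $\int|\nabla\psi|^2<\beta^2\int\psi^2$. Put

$$f(u)=\int_{\mathbb R^2}\psi(\xi)e^{-iu\xi_1}\,d\xi .$$

This function is real, even and Schwartz, and it has the required Fourier support. The two-dimensional transform of $\psi$ is $f(|\cdot|)$. Plancherel's theorem therefore gives

$$\int_0^\infty(\beta^2-u^2)f(u)^2u\,du>0 .$$

By dominated convergence, $g(\infty)>0$ for small $\eta>0$.

The function $g$ increases from $0$ on $[0,\beta]$ and then decreases to $g(\infty)$. It is therefore nonnegative and bounded. Since $g(v)=O(v^{2+\eta})$ near zero, $g(v)\le Kv^\eta$. ∎

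**Proof of Theorem 3.1.** Scale so that $\|C\|=1$. Fix $\beta$ with $j_{0,1}<\beta<2/\alpha$, and take $f,g,\eta$ from Lemma 3.2. All constants $K_i$ below depend only on $\alpha$.

Write $s=\sin(\varphi/2)$ for $\varphi\in[0,\pi]$, so that $\varphi/\pi\le s\le\varphi/2$. By the spectral theorem, there is a probability measure $\nu$ on $[0,\pi]$ such that

$$\langle F(CC^\top)y,y\rangle=\int F(s^2)\,d\nu(\varphi)$$

for all bounded Borel $F$. The projection $P$ corresponds to the set $\{\varphi>0\}$.

*Step 1: one inequality at each scale.* Choose $K_0\ge1$ with $\alpha(1+1/K_0)\le2/\beta$, and put $\tau_0=K_0n$. For real $\tau\ge\tau_0$ and $k=n+\lfloor\tau\rfloor$, assumption (3.1) gives $\sigma_k\ge\beta/(2\tau)$.

Let $p$ be a real polynomial of degree at most $\tau$, and put $x=C^\top p(CC^\top)y$. This vector is supported in the first $k$ column levels. It is orthogonal to $\mathcal N(C)$, hence to $\mathcal N(C_k)$. Thus $\|Cx\|\ge\sigma_k\|x\|$. Now

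$$\|x\|^2=\int s^2p(s^2)^2\,d\nu,\qquad \|Cx\|^2=\int s^4p(s^2)^2\,d\nu .$$

Using $4s^2\le\varphi^2$, we obtain

$$\int s^2(\beta^2-\tau^2\varphi^2)\,p(s^2)^2\,d\nu\le0. \tag{3.3}$$

*Step 2: the test polynomials.* Consider

$$f_\tau(\varphi)=\sum_{i\in\mathbb Z}f\big(\tau(\varphi+2\pi i)\big).$$

Its Fourier coefficients vanish at frequencies larger than $\tau$ in modulus. It is real and even, so it is a real polynomial of degree at most $\tau$ in $\cos\varphi=1-2s^2$.

For $\varphi\in[0,\pi]$ and $i\ne0$ we have $|\varphi+2\pi i|\ge\pi|i|$. Since $f$ is Schwartz, $|f_\tau(\varphi)-f(\tau\varphi)|\le K_1\tau^{-6}$ on this interval. Inserting $f_\tau$ into (3.3) gives

$$\int s^2(\beta^2-\tau^2\varphi^2)f(\tau\varphi)^2\,d\nu\le K_2\tau^{-4}. \tag{3.4}$$

*Step 3: averaging over scales.* Multiply (3.4) by $\tau^{1+\eta}$ and integrate over $[\tau_0,\tau_1]$. Since $\eta\le1$ and $\tau_0\ge1$, the substitution $u=\tau\varphi$ yields

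$$\int_{\varphi>0}s^2\varphi^{-2-\eta}\big[g(\tau_1\varphi)-g(\tau_0\varphi)\big]\,d\nu\le K_2 .$$

By Lemma 3.2, $s^2\varphi^{-2-\eta}g(\tau_0\varphi)\le K_3\tau_0^\eta$. Move this term to the right and let $\tau_1\to\infty$. Since $g\ge0$, Fatou's lemma applies. With $g(\infty)>0$ and $s\ge\varphi/\pi$, it gives

$$\int_{\varphi>0}\varphi^{-\eta}\,d\nu\le K_4n^\eta. \tag{3.5}$$

*Step 4: the LSQR error.* The iterate $x_m$ minimizes $\|Cx-y\|$, and hence $\|Cx-Py\|$, over the Krylov space $\mathcal K_m(C^\top C,C^\top y)$. Therefore

$$\|Cx_m-Py\|^2\le\int_{\varphi>0}q(s^2)^2\,d\nu$$

for every polynomial $q$ of degree at most $m$ with $q(0)=1$. Take the normalized Dirichlet kernel

$$q(s^2)=\frac{\sin((m+\frac12)\varphi)}{(2m+1)\sin(\varphi/2)} .$$

Then $|q|\le\min\{1,2/(m\varphi)\}$, so $q^2\le(2/(m\varphi))^\eta$. Now (3.5) gives (3.2). ∎

### 3.2. A convergent discretization

**Algorithm 1 (rectangular GSVD).** *Input:* a sparse pair and integers $n<N$.

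1. Compute matrices $Q_n$ and $Q_N$ whose columns are orthonormal bases of $\mathcal R(C_n)$ and $\mathcal R(C_N)$.
2. For $t\in\mathcal G_n$, compute $\rho_{n,N}(t)$, the smallest singular value of $Q_N^\top(E-t)Q_n$.
3. Return $\Gamma_{n,N}=\Phi_n(\rho_{n,N})$. For each $z\in\Gamma_{n,N}$, also return $w_z=Q_nv_z$, where $v_z$ is the corresponding unit right singular vector.

All these matrices have finitely many nonzero rows. Each $w_z$ equals $Cx_z$ for a finitely supported $x_z$ of unit $M$-norm, which serves as an approximate right generalized singular vector.

**Theorem 3.3.** Let the pair be sparse, with $\alpha(C)<\alpha_*$ or with $\mathcal R(C)$ closed. If $N=N(n)$ and $N/n\to\infty$, then

$$\Gamma_{n,N}\to\Sigma,\qquad \max_{z\in\Gamma_{n,N}}\|(T-z)w_z\|\to0 .$$

Whenever (3.1) holds with $\alpha<\alpha_*$, every output satisfies

$$\operatorname{dist}(z,\Sigma)\le\|(T-z)w_z\|\le\rho_{n,N}(z)+K\Big(\frac{n+1}{N-n}\Big)^{\eta/2}, \tag{3.6}$$

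with $K$ and $\eta$ as in Theorem 3.1.

**Proof.** Let $w\in W_n$ be a unit vector. Then $y=Ew$ has norm at most one and is supported in the first $n+1$ row levels. Its LSQR iterate with $m=N-n$ is supported in the first $N$ column levels. Consequently

$$\|(P-P_N)y\|=\operatorname{dist}(Py,W_N)\le\|Py-Cx_m\|.$$

Under (3.1), Theorem 3.1 gives $\varepsilon_{n,N}\le K((n+1)/(N-n))^{\eta/2}$. Together with (2.1), this proves (3.6).

Suppose $\alpha(C)<\alpha<\alpha_*$. Since $\|C_n\|\to\|C\|$, condition (3.1) holds for all large $n$. Hence $\varepsilon_{n,N}\to0$.

If instead $\mathcal R(C)$ is closed, the measures $\nu$ all vanish on a fixed interval $(0,\varphi_0)$. Then (3.5) holds with $\eta=1$ and a constant depending on the pair, and Step 4 again gives $\varepsilon_{n,N}\to0$.

In both cases $\rho_{n,N}\to\delta$ uniformly by Lemma 2.1. Lemma 2.2 and (2.1) give the two limits. ∎

The choice $N=(n+1)^2$ proves Theorem 1.1(a). It requires no knowledge of $\alpha(C)$ or $\|C\|$.

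## 4. Sparse pairs at the threshold

### 4.1. Weighted difference matrices

Take weights $w_0\ge0$ and $w_k>0$ for $k\ge1$. Put $d_k=w_{k-1}+w_k$, $f_k=x_k/\sqrt{d_k}$ and $f_0=0$. Define a bidiagonal matrix $B$ by

$$(Bx)_k=\sqrt{w_k/2}\,(f_k-f_{k+1}),\qquad k\ge0. \tag{4.1}$$

Let $\cos\theta_n$ be the largest zero of the Legendre polynomial $\mathrm{Le}_n$, and put $\mu_n=\sin(\theta_n/2)$. The numbers $\theta_n$ decrease, and $n\theta_n\to j_{0,1}$ [16, Theorem 8.1.2]. Hence

$$\frac1{n\mu_n}\to\alpha_* . \tag{4.2}$$

**Lemma 4.1.** We have $\|B\|\le1$. If $w_k/k$ is nondecreasing for $k\ge1$, then $\|Bx\|\ge\mu_n\|x\|$ for every $x$ supported in $\{1,\dots,n\}$.

**Proof.** First, $\|Bx\|^2\le\sum_kw_k(f_k^2+f_{k+1}^2)=\|x\|^2$.

For $x$ supported in $\{1,\dots,n\}$, expanding the squares gives

$$\|Bx\|^2=\frac12\sum_{k=1}^nd_kf_k\big(f_k-(Vf)_k\big),\qquad (Vf)_k=\frac{w_{k-1}f_{k-1}+w_kf_{k+1}}{d_k}.$$

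The $n\times n$ matrix $V$ is entrywise nonnegative and self-adjoint for the weights $d_k$. Since $\mu_n^2=(1-\cos\theta_n)/2$, it suffices to bound its spectral radius by $t=\cos\theta_n$.

Put $v_k=\mathrm{Le}_{k-1}(t)$ and $v_0=0$. Then $v_1,\dots,v_n>0$ and $v_{n+1}=0$, and the Legendre recurrence reads

$$(2k-1)tv_k=kv_{k+1}+(k-1)v_{k-1}.$$

Equivalently,

$$k(v_k-v_{k+1})=(k-1)(v_{k-1}-v_k)+(2k-1)(1-t)v_k .$$

By induction, $v_1>\dots>v_{n+1}$.

For $k\ge2$ we have $w_k/d_k\ge k/(2k-1)$, and so $(Vv)_k\le tv_k$. Also $(Vv)_1\le v_2=tv_1$. A nonnegative matrix with $Vv\le tv$ for a positive vector $v$ has spectral radius at most $t$. ∎

### 4.2. Two limits are necessary and sufficient

**Proof of Theorem 1.1(b).** For a sparse pair, $\rho_{n,N}(t)$ is computed from finitely many entries. Lemmas 2.1 and 2.3 give a tower of height two.

For the lower bound we build a block $\{A_q,L_q\}$ for each $q\in\mathbb N\cup\{\infty\}$. Use the weights

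$$w_0=1,\qquad w_k=k\big(1+\min\{k,q\}\big),$$

and put $R_m=\sum_{k=1}^m1/w_k$.

- If $q=\infty$, put $m(q)=\infty$. Then $R_{m(q)}=1$.
- If $q<\infty$, the series diverges. Let $m(q)$ be the first $m$ with $R_m\ge3$. Since $R_q<1$, we have $m(q)>q$.

Keep the first $m(q)$ columns of $B$. Rows $1,\dots,m(q)$ form the upper bidiagonal matrix $A_q$. Row $0$, followed by zero rows, forms the diagonal matrix $L_q$.

For this block $I-T$ has rank one, and its nonzero eigenvalue is $\sup\|L_qx\|^2/\|Bx\|^2$. By the Cauchy–Schwarz inequality and its equality case, the infimum of $\sum_{k\ge1}w_k(f_k-f_{k+1})^2$ over finitely supported vectors of the block with $f_1=1$ is $1/R_{m(q)}$. Hence

$$\Sigma(A_q,L_q)=\Big\{\frac1{1+R_{m(q)}},\ 1\Big\}.$$

The first value is $1/2$ for $q=\infty$ and at most $1/4$ otherwise.

Write a bit sequence as $\omega=0^{q_1-1}1\,0^{q_2-1}1\cdots$, with a final $q_i=\infty$ if $\omega\in\mathrm{Fin}$. Put

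$$A_\omega=\bigoplus_iA_{q_i},\qquad L_\omega=\bigoplus_iL_{q_i}.$$

Give column $j$ level $j$, and give row $j$ of each matrix level $j+1$.

The first $k$ columns of a block, and whether it ends there, depend only on the first $k$ bits of its run. Every finite block is longer than its run. So the first $n$ columns of $C_\omega$ depend only on $\omega_1,\dots,\omega_n$.

Lemma 4.1 applies to every block and gives $\kappa_n\le1/\mu_n$. Thus $\alpha(C_\omega)\le\alpha_*$ by (4.2). Finally,

$$\Sigma(C_\omega)\subset[0,\tfrac14]\cup\{\tfrac12,1\},\qquad \tfrac12\in\Sigma(C_\omega)\iff\omega\in\mathrm{Fin}.$$

Lemma 2.4 excludes height one.

The largest finite generalized singular value equals $1$ on $\mathrm{Fin}$ and is at most $1/\sqrt3$ elsewhere. If it were a limit of outputs of algorithms, it would be a pointwise limit of continuous functions of $\omega$. Then $\mathrm{Fin}$ would again be $G_\delta$, which is false. ∎

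### 4.3. Encoding an arbitrary symmetric operator

We first factor $H$ through a dense pair. We then spread each dense row along a chain of sparse rows, in the manner of matrix stretching. Each column is attached to a critical chain (4.1), which keeps the condition numbers at the threshold.

**Proof of Theorem 1.1(c).** Cholesky factorization of the leading sections gives upper triangular matrices $F_A,F_L$ with

$$F_A^\top F_A=H,\qquad F_L^\top F_L=I-H .$$

Each of their entries depends on finitely many entries of $H$. The stacked matrix $F$ is an isometry, and $F^\top EF=H$. Index its rows by $\iota=(A,i)$ or $(L,i)$.

*Construction.* Let $D$ have columns $(e_{k-1}-2e_k)/6$ for $k\ge1$. Then $\|x\|/6\le\|Dx\|\le\|x\|/2$, and $\mathcal N(D^\top)$ is spanned by the unit vector with entries $u_k=\sqrt3\,2^{-k-1}$, $k\ge0$. Let $B$ be the matrix (4.1) with $w_k=k$, with its zero row $0$ deleted. Assemble $C$ as follows.

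1. For each row $\iota$ of $F$, with index $i$, take a copy of $D$. Assign its rows to $A$ or $L$ according to $\iota$. Its column $k$ has level $i+k-1$, and its row $k$ has level $i+k$.
2. For each $j\ge1$, take a copy of $B$ with its first column halved. Assign its rows to $A$. Its column $k$ has level $j+k-1$, and its row $k$ has level $j+k$.
3. For each $\iota$ with $i\le j$, insert the entry $2^{-j-1}F_{\iota j}/u_{j-i}$ in the first column of the $j$-th copy of $B$ and in row $j-i$ of the $\iota$-th copy of $D$.

The entries in step 3 have row level and column level $j$. Each level is finite, so the pair is sparse. After permutations,

$$C=\begin{pmatrix}\mathbf D&G\\0&\mathbf BS\end{pmatrix},$$

where $\mathbf D$ and $\mathbf B$ are the direct sums of the copies, $S$ halves the first coordinate of each copy, and $G$ holds the entries of step 3.

*Conditioning.* Write $x=(x',x'')$, and let $\xi$ collect the first coordinates of the copies in $x''$. The nonzero columns of $G$ have disjoint supports and norm at most $1/2$. Hence $\|Gx''\|\le\|\xi\|/2$, and

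$$\|Cx\|^2\le\tfrac14(\|x'\|+\|\xi\|)^2+\|x''\|^2-\tfrac34\|\xi\|^2\le\|x\|^2 .$$

Now let $x$ be supported in the first $n$ levels, and put $h_n=\sum_{k\le n}1/k$. Lemma 4.1 gives $\|Sx''\|\le\|Cx\|/\mu_n$. In each copy of $B$ we have $d_1=1$ and

$$f_1^2\le h_n\sum_{k\le n}k(f_k-f_{k+1})^2 .$$

Applying this to $Sx''$ and summing over the copies gives $\|\xi\|/2\le\sqrt{2h_n}\,\|Cx\|$. Moreover,

$$\|x''\|\le\|Sx''\|+\tfrac12\|\xi\|,\qquad \|x'\|\le6\big(\|Cx\|+\tfrac12\|\xi\|\big).$$

It follows that $\kappa_n\le1/\mu_n+6+7\sqrt{2h_n}$. By (4.2), $\alpha(C)\le\alpha_*$.

*The operator $T$.* Let $U$ map the coordinate vector $e_\iota$ to the vector $u$ in the $\iota$-th copy of $D$. Then $U$ is an isometry and $EU=UE$.

Suppose $C^\top(y',y'')=0$. The equation $\mathbf D^\top y'=0$ gives $y'=Uz$ for some $z$. In each copy of $B$, the equations for columns $k\ge2$ say that $\sqrt k\,y''_k$ is constant. Square summability forces $y''=0$. The remaining equations are $2^{-j-1}(F^\top z)_j=0$. Conversely, every such $z$ gives a null vector. Thus $W^\perp=U\mathcal N(F^\top)$, and

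$$W=U\mathcal R(F)\oplus\mathcal R(U)^\perp .$$

The second summand is invariant under $E$, so $T$ acts on it as an orthogonal projection. On the first summand, $T$ is unitarily equivalent to $F^\top EF=H$. ∎

An affine change puts any bounded symmetric matrix into the form required in (c). There is also a converse reduction. For a sparse pair with $\dim W=\infty$, Gram–Schmidt applied to the columns computes each entry of a matrix of $T$ from finitely many entries of $C$.

## 5. Pairs without a known sparsity pattern

Parts of the following proof use coordinate vectors of the range space. Vectors named $a$, $b$ or $g$ are distinct coordinate vectors among the rows of $A$. Vectors named $l$ are coordinate vectors among the rows of $L$.

**Proof of Theorem 1.1(d).**

*Two limits suffice for closed range.* Put $\widehat T=PEP+2(I-P)$. Its spectrum is $\Sigma$, possibly with the point $2$ added, so its distance from $t\in[0,1]$ is $\delta(t)$.

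Define $\widehat T_n$ by replacing $P$ with $CC^\top(CC^\top+n^{-1}I)^{-1}$. Since $\mathcal R(C)$ is closed, $\widehat T_n\to\widehat T$ in norm. Let $r_n(t)$ be the minimum of $\|(\widehat T_n-t)y\|$ over unit vectors supported in the first $n$ rows of $A$ and of $L$. As in Lemma 2.1, $r_n\to\delta$ uniformly.

Define $r_{n,m}$ in the same way from the $m\times m$ sections of $A$ and $L$, padded with zeros. These sections and their transposes are uniformly bounded and converge strongly. The same then holds for the operators replacing $\widehat T_n$, so $r_{n,m}\to r_n$. Lemma 2.3 applies.

*One limit does not suffice for closed range.* Let the first column of $C_\omega$ be $(a_1+l_1)/\sqrt2$. If $\omega_m=0$, let columns $2m$ and $2m+1$ vanish. If $\omega_m$ is the $k$-th one in $\omega$, let them be

$$(a_k-l_k)/\sqrt2\qquad\text{and}\qquad(a_{k+1}+l_{k+1})/\sqrt2 .$$

The nonzero columns are orthonormal, so the range is closed. If $\omega\notin\mathrm{Fin}$, then $W$ is a coordinate subspace and $\Sigma=\{0,1\}$. Otherwise the last nonzero column is an eigenvector of $T$ with eigenvalue $1/2$. Lemma 2.4 applies.

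*Three limits suffice in general.* Let $C_N^{(m)}$ be obtained from $C_N$ by setting to zero all rows of $A$ and $L$ after the $m$-th. Then $C_N^{(m)}\to C_N$ in norm. The null spaces of $C_N^{(m)}$ decrease to $\mathcal N(C_N)$ in a finite-dimensional space, so they eventually equal it.

The ranks therefore agree for large $m$, and the projections onto the ranges converge in norm. The same holds with $n$ in place of $N$. Hence the residual functions of the truncated matrices converge to $\rho_{n,N}$. Lemmas 2.1 and 2.3 give a tower of height three.

*Two limits do not suffice in general.* For $\omega\in\{0,1\}^{\mathbb N^3}$, let $m(k,j)$ be the first $m$ with $\omega_{kjm}=1$, if there is one. For $k,j,i\ge1$, define

$$v_{k00}=a_k+l_k,\qquad v_{kj0}=a_k+b_{kj0}+2^jg_{k,j,m(k,j)},\qquad v_{kji}=2b_{k,j,i-1}-b_{kji}.$$

The $g$ term is omitted when $m(k,j)$ does not exist. Let the columns of $C_\omega$ be the vectors $4^{-k-j-i}v_{kji}$ of all three types, in a fixed order. Each entry depends on finitely many bits. The column norms are square summable, so $A$ and $L$ are Hilbert–Schmidt.

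The operator $C_\omega$ is injective. If $C_\omega x=0$, row $l_k$ gives $x_{k00}=0$. The $b$ rows give $|x_{k,j,i+1}|=2|x_{kji}|$ for all $i\ge0$, which forces $x=0$ in $\ell^2$.

The pair is a direct sum over $k$, so we examine one summand. Since

$$\sum_{i=1}^p2^{-i}v_{kji}=b_{kj0}-2^{-p}b_{kjp},$$

the space $W$ contains $b_{kj0}$, and hence all the $b$ vectors. There are two cases.

- Some $m(k,j)$ does not exist. Then $W$ contains $a_k$, hence $l_k$ and every $g$ vector that occurs. The summand of $W$ is a coordinate subspace, and $T$ is a projection on it.
- Every $m(k,j)$ exists. Within the span of the rows that occur, the orthogonal complement of $W$ is spanned by $a_k-l_k-\sum_j2^{-j}g_{k,j,m(k,j)}$. This vector has squared norm $7/3$. The rank-one operator $I-T$ therefore has eigenvalue $\|Pl_k\|^2=4/7$, and $T$ has spectrum $\{3/7,1\}$.

Thus $3/7\in\Sigma(C_\omega)$ exactly when $\omega\in\mathcal S$. Lemma 2.4 excludes height two. ∎

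## 6. Examples

**Example 1.** The ordinary GSVD of $C_n$ can produce spurious values even when $\kappa_n=1$. Let columns $2k-1$ and $2k$ be $(a_k\pm l_k)/\sqrt2$, with one column in each level. Then $\Sigma=\{0,1\}$, but the GSVD of $C_n$ contains $c^2=1/2$ for every odd $n$. Algorithm 1 detects the error, since $\rho_{n,N}(1/2)=1/2$ for every $N>n$.

**Example 2.** Theorem 3.3 covers natural pairs whose range is not closed. Let $\nabla$ be the discrete gradient on the orthant $\mathbb N^p$ with zero boundary values. Let $\chi$ be any function on the edges with values in $[0,1]$, and put

$$A=\chi^{1/2}\nabla,\qquad L=(1-\chi)^{1/2}\nabla .$$

Then $M$ is the Dirichlet Laplacian, which is injective but not coercive. The set $\Sigma$ is the spectrum of $\nabla^\top\chi\nabla$ preconditioned by $M$.

Take the sets of grid points with constant coordinate sum as column levels. Each coordinate line meets the first $n$ levels in at most $n$ points. Hence

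$$\sigma_n\ge2\sqrt p\,\sin\frac{\pi}{2n+2},\qquad \|C\|\le2\sqrt p .$$

So $\alpha(C)\le2/\pi<\alpha_*$. Algorithm 1 converges whenever $N/n\to\infty$, in every dimension and for every coefficient $\chi$.

## 7. Conclusion and outlook

The GSVD of an operator pair is a singular value expansion, but constructing its Hilbert space can cost an additional limit. For sparse pairs this cost appears exactly when the condition numbers are allowed to grow like $(2/j_{0,1})n$. Below that rate, the inner iteration converges uniformly and a rectangular discretization finds all generalized singular values. At that rate, sparse pairs already encode arbitrary symmetric operators.

These are worst-case statements in exact arithmetic, and $\alpha(C)$ depends on the supplied basis and levels. Additional structure may give convergent methods for particular pairs above the threshold. It would be useful to find explicit optimal values of $K$ and $\eta$ in (3.6), and to study Algorithm 1 under rounding errors.
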